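# On the robustness of Lyapunov certificates based on reduced differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamalapurkar, Dixon, and Teel relax Lyapunov conditions by discarding directions of a differential inclusion that an auxiliary nonsmooth function $U$ shows to be infeasible. A measurement error of size $\delta$ makes those directions available again. This paper determines how far their decrease estimate extends to such errors. The inclusions considered are autonomous, have compact convex values, and have a graph that is a finite union of polyhedra. The function $U$ is convex and piecewise affine, the candidate Lyapunov function is $\mathcal C^{1,1}$ on the pieces of $U$, and the certified decrease rate is locally Lipschitz. If the Clarke gradients of $U$ have dimension at most $k$, then, on bounded sets, the loss per unit time is $O(\delta^{\alpha_k})$, where
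$$(\alpha_0,\alpha_1,\alpha_2,\dots)=\left(1,\tfrac12,\tfrac15,\tfrac1{10},\tfrac1{20},\tfrac1{40},\dots\right).$$
Explicit inclusions show that each exponent is optimal. In particular, for every $n\ge4$, there is an inclusion on $\mathbb R^n$ that is certified to contract the Euclidean norm at a rate independent of $n$, and yet is destabilized by relative errors of size $2^{-2^n}$.

## I. Introduction

Relays, friction, and switching controllers are commonly modeled by differential inclusions. An implementation detects a switching surface only up to some tolerance. A Lyapunov analysis of the ideal model is therefore most useful when it also indicates how large the tolerance may be.

Shevitz and Paden [15] and Bacciotti and Ceragioli [1] use the Clarke gradient of a candidate Lyapunov function $V$ to limit the directions in which $V$ has to decrease. Kamalapurkar, Dixon, and Teel [9] observe that any other locally Lipschitz, regular function $U$ serves the same purpose, so that directions can be discarded even when $V$ is smooth. Their argument concerns exact solutions. If no direction is discarded, the decrease inequality for a smooth $V$ survives a state error of size $\delta$ with a loss of order $\delta$. The question addressed here is how much of this robustness can be added to the results of [9].

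For upper semicontinuous inclusions with compact convex values, asymptotic stability is known to have some robustness [4], [17], but those theorems do not quantify it. Estimates are available under additional structure. They are linear for subgradient systems of convex piecewise affine functions [14], of square-root type for one-sided Lipschitz inclusions [6], and of order $\delta^{1/r}$ for the state of a homogeneous sliding mode of order $r$ [11]. Closest to the upper bound below are the results of Lai and Song [10] and Chzhen and Schechtman [3], who obtain power-type bounds for subgradient sequences by following them through nested neighborhoods of strata. That idea is borrowed here. None of these results gives the exponent associated with the reduction in [9].

In this paper, the exponent is determined exactly for polyhedral inclusions with compact convex values and convex piecewise affine $U$. This class contains the examples for autonomous stability in the arXiv version of [9]. The exponent depends only on the *depth* $k=\max_x\dim\partial U(x)$, and equals
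$$\alpha_0=1,\qquad \alpha_1=\frac12,\qquad \alpha_k=\frac1{5\cdot2^{k-2}}\quad(k\ge2).\tag{1}$$
A chain of $k$ integrators would suggest $1/(k+1)$ instead. The halving in (1) resembles Sturm's error bound for linear matrix inequalities [16]. Here, however, all constraints are piecewise affine, so that their static error bounds are locally linear [8], [12]. The repeated square roots are created by the dynamics.

Section II fixes the notation. Sections III and IV describe the perturbations and recall the reduction. Section V proves the upper bound (Thm. 1). Section VI proves the matching lower bound (Thm. 2), derives stability margins, and transfers the instability to a piecewise linear differential equation. Section VII states what remains open.

## II. Notation

The Euclidean norm, the $1$-norm, and the closed Euclidean unit ball are written $\|\cdot\|$, $\|\cdot\|_1$, and $\mathbb B$. The length of an interval $J$ is $|J|$. The empty set has length $0$ and lies at distance $\infty$ from every point. A polyhedron is a finite intersection of closed half-spaces. The class $\mathcal C^{1,1}$ consists of the functions on $\mathbb R^n$ with a locally Lipschitz gradient. The Clarke gradient $\partial V$ and regularity are understood as in [5]. The set $\operatorname{Sgn}(w)$ is $\{\operatorname{sgn}w\}$ for $w\ne0$ and $[-1,1]$ for $w=0$. The projection of $\mathbb R$ onto $[-|w|,|w|]$ is written $\operatorname{sat}_w$.

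## III. Perturbed differential inclusions

The object of study is
$$\dot x\in F(x),\qquad F:\mathbb R^n\rightrightarrows\mathbb R^n.\tag{2}$$

**Assumption 1.** The values of $F$ are nonempty, compact, and convex, and the graph of $F$ is a finite union of polyhedra $Q_l$. △

**Definition 1.** Let $F^\delta(x):=\overline{\operatorname{co}}\,F(x+\delta\mathbb B)+\delta\mathbb B$. A locally absolutely continuous function $x(\cdot)$ is a *$\delta$-solution* to (2) if $\dot x\in F^\delta(x)$ almost everywhere. It is a *relative $\delta$-solution* if $\dot x\in F^{\delta\|x\|}(x)$ almost everywhere.

If $F$ is *homogeneous*, that is, $F(cx)=cF(x)$ for $c>0$, then the *growth rate* $\Gamma_F(\delta)$ is the supremum of $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|$ over the relative $\delta$-solutions on $[0,\infty)$. △

Hoffman's theorem [8] states that for every matrix $A$ there is a constant $H$ such that
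$$\operatorname{dist}\bigl(z,\{z':Az'\le b\}\bigr)\le H\|(Az-b)_+\|$$
for all $z$ and all $b$ for which the set is nonempty. Two standard consequences are needed.

**Lemma 1.**

*(a) Given a finite family of polyhedra and a compact set $K$, there is $H>0$ with the following property. If $z\in K$, $\eta\le1/H$, and every member of a subfamily lies within distance $\eta$ of $z$, then the subfamily has a common point within distance $H\eta$ of $z$.*

*(b) Given a polyhedron $Q\subseteq\mathbb R^n\times\mathbb R^n$ with projection $D$ onto the first factor, there is $H>0$ with the following property. If $(x,q)\in Q$ and $\bar x\in D$, then $(\bar x,\bar q)\in Q$ for some $\bar q$ with $\|q-\bar q\|\le H\|x-\bar x\|$.*

*Proof.* For a subfamily with empty intersection, the largest distance to its members has a positive minimum on $K$. A large $H$ therefore excludes all such subfamilies. Hoffman's theorem, applied to each remaining subfamily, gives (a). For (b), apply it in the variable $q$, with $\bar x$ entering the right-hand side. ∎

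By (b), Assumption 1 makes $F$ locally bounded. Since the graph of $F$ is closed and its values are convex, (2) has local solutions [7, §7].

## IV. Reduced differential inclusions and their depth

Let $\mathcal U$ be a countable collection of locally Lipschitz, regular functions. The reduced map of [9] is
$$\tilde F_{\mathcal U}(x):=\{q\in F(x): p\mapsto p^{\mathrm T}q\text{ is constant on }\partial U(x)\text{ for each }U\in\mathcal U\}.$$
For a locally Lipschitz, regular $V$, the generalized derivative is
$$\dot{\overline V}_{\mathcal U}(x):=\min_{p\in\partial V(x)}\ \max_{q\in\tilde F_{\mathcal U}(x)}p^{\mathrm T}q.$$
For nonregular $V$, the minimum is replaced by a maximum. The value is $-\infty$ when $\tilde F_{\mathcal U}(x)=\emptyset$.

**Proposition 1** ([9])**.** *Let $F$ have compact values. Every solution to (2) satisfies $\dot x\in\tilde F_{\mathcal U}(x)$ almost everywhere. If $\dot{\overline V}_{\mathcal U}\le-W$ on $\mathbb R^n$, then every solution also satisfies $\frac{d}{dt}V(x(t))\le-W(x(t))$ almost everywhere.*

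**Definition 2.** A *certificate of depth $k$* for (2) is a triple $(V,U,W)$ of locally Lipschitz functions such that:

(a) $U=\max_i\ell_i$ for finitely many affine functions $\ell_i$, and $\max_x\dim\partial U(x)=k$;

(b) on each set $\{U=\ell_i\}$, the function $V$ agrees with some $V_i\in\mathcal C^{1,1}$;

(c) $\dot{\overline V}_{\{U\}}\le-W$ on $\mathbb R^n$. △

Finitely many convex piecewise affine functions give the same reduction as their sum, so a single $U$ suffices.

For a certificate of depth $k$, let $I(x):=\{i:\ell_i(x)=U(x)\}$, and put
$$P(x):=\{z:I(z)\supseteq I(x)\},\qquad \mathcal T(x):=\{q:(\nabla\ell_i-\nabla\ell_{i'})^{\mathrm T}q=0\ \ \forall i,i'\in I(x)\},$$
$$S_j:=\{x:\operatorname{codim}\mathcal T(x)\ge j\}.$$
Then $\tilde F_{\{U\}}(x)=F(x)\cap\mathcal T(x)$. The sets $P(x)$ form a finite family of polyhedra, and differences of points of $P(x)$ belong to $\mathcal T(x)$. The sets $S_j$ are closed, with $S_0=\mathbb R^n$ and $S_{k+1}=\emptyset$.

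Two further facts are used below. First,
$$z\in S_j,\quad z'\in P(z)\setminus S_{j+1}\quad\Longrightarrow\quad\mathcal T(z')=\mathcal T(z),\quad P(z')=P(z).\tag{3}$$
Indeed, $\mathcal T(z')\subseteq\mathcal T(z)$, and the dimensions force equality. If $z''\in P(z)$, then $z''-z'\in\mathcal T(z')$, so the functions $\ell_i$, $i\in I(z')$, agree at $z''$. Their common value is $U(z'')$ because $I(z)\subseteq I(z')$. Thus $P(z)\subseteq P(z')$, and the reverse inclusion is clear.

Second,
$$q\in F(x)\cap\mathcal T(x),\quad i\in I(x)\quad\Longrightarrow\quad\nabla V_i(x)^{\mathrm T}q\le-W(x).\tag{4}$$
Indeed, $x\pm hq\in P(x)$ for small $h$, so the derivatives of $V$ in the directions $\pm q$ are $\pm\nabla V_i(x)^{\mathrm T}q$. Hence $\nabla V_i(x)^{\mathrm T}q\le\max_{p\in\partial V(x)}p^{\mathrm T}q$. If $V$ is regular, then $\nabla V_i(x)^{\mathrm T}q=p^{\mathrm T}q$ for every $p\in\partial V(x)$. In both cases, Def. 2(c) gives (4).

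## V. Decrease along perturbed solutions

The *excess* of $x(\cdot)$ on an interval $J$ with endpoints $a\le b$ is
$$E(J):=V(x(b))-V(x(a))+\int_a^bW(x(t))\,dt.$$
By Prop. 1, exact solutions have nonpositive excess. The next theorem gives the perturbed version.

**Theorem 1.** *Let Assumption 1 hold, let $(V,U,W)$ be a certificate of depth $k$, and let $R>0$. There is a constant $C$ such that, for all $\delta\in(0,1]$, every $\delta$-solution $x:J\to R\mathbb B$ on a compact interval satisfies*
$$E(J)\le C\delta^{\alpha_k}\bigl(|J|+\delta^{\alpha_k}\bigr).\tag{5}$$

Until the theorem is proved, $x(\cdot)$ is such a $\delta$-solution, and $C$ denotes constants that depend only on $F,V,U,W,R$. The excess is additive over intervals. Since $\|\dot x\|\le C$,
$$E(J)\le C|J|.\tag{6}$$
The first lemma bounds the excess between two visits to a neighborhood of $S_j$. The solution may leave that neighborhood between the visits.

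**Lemma 2.** *There is $\Lambda\ge1$, depending only on $F,V,U,W,R$, with the following property. Let $0\le j\le k$, $\rho\in(0,1]$, $r\ge0$, and $h=b-a>0$. Suppose that $x(a)$ and $x(b)$ lie within distance $r$ of $S_j$, that $\operatorname{dist}(x(a),S_{j+1})\ge\rho$, and that*
$$\eta:=\max\{\delta,\ h,\ r/h\}\le\rho/\Lambda.$$
*Then $E([a,b])\le\Lambda\eta h$.*

*Proof.* The constants $C$ in this proof do not depend on $\Lambda$, which is taken sufficiently large. Note that $r\le\eta h\le\eta$.

Select $z_a,z_b\in S_j$ within distance $r$ of $x(a)$ and $x(b)$, respectively. Consider the polyhedra $P(z_a)$ and $P(z_b)$, together with those projections of the $Q_l$ that meet $x([a,b])+\delta\mathbb B$. Each lies within $C\eta$ of $x(a)$. By Lemma 1(a), they have a common point $\bar x$ within $C\eta$ of $x(a)$. Since $C\eta<\rho$, this point is not in $S_{j+1}$. By (3), the points $z_a$, $\bar x$, and $z_b$ have the same polyhedron $P$ and the same subspace $\mathcal T$. In particular,
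$$v:=(z_b-z_a)/h\in\mathcal T.$$

By Lemma 1(b) and convexity of $F(\bar x)$, the sets $F^\delta(x(t))$, $t\in[a,b]$, lie in the compact convex set $F(\bar x)+C\eta\mathbb B$. So does the mean velocity $(x(b)-x(a))/h$, which differs from $v$ by at most $2\eta$. Thus the point $(\bar x,v)\in P\times\mathcal T$ lies within $C\eta$ of some $Q_l$. It also lies in a fixed compact set. Lemma 1(a), now in $\mathbb R^{2n}$, yields
$$(x',q')\in Q_l\cap(P\times\mathcal T),\qquad\|x'-x(a)\|+\|q'-v\|\le C\eta.$$
Again $x'\notin S_{j+1}$, so $\mathcal T(x')=\mathcal T$ by (3).

Take $i\in I(z_a)$. Then $i\in I(x')$, and $V=V_i$ on $P$. The mean value theorem and (4) give
$$V(z_b)-V(z_a)\le h\nabla V_i(x')^{\mathrm T}q'+C\eta h\le-hW(x')+C\eta h.$$
Replacing $z_a,z_b$ by $x(a),x(b)$ costs at most $Cr\le C\eta h$. Finally, $\int_a^bW(x(t))\,dt\le hW(x')+C\eta h$. Hence $E([a,b])\le C\eta h$. ∎

From now on, $\Lambda$ is fixed and $C$ may depend on it. Applying Lemma 2 with $j=r=0$ on subintervals of length at most $\delta$ shows that
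$$E(J)\le\Lambda\delta|J|\quad\text{if }\Lambda\delta\le1\text{ and }\operatorname{dist}(x(t),S_1)\ge\Lambda\delta\text{ on }J.\tag{7}$$
The next lemma treats the higher codimensions. Write $\delta_j:=\delta^{2^{-j}}$, so that $\delta_j^2=\delta_{j-1}$.

**Lemma 3.** *If $0\le j\le k$, $\rho\in(0,1]$, and $\operatorname{dist}(x(t),S_{j+1})\ge\rho$ on $J$, then*
$$E(J)\le C\bigl(|J|+\rho\bigr)\left(\rho+\frac{\delta_j^2}{\rho^2}\right).$$

*Proof.* If $\rho\le\Lambda\delta_j$, the claim follows from (6). Assume $\rho>\Lambda\delta_j$, so that also $\delta\le\rho/\Lambda$. The case $j=0$ follows from (7).

Let $j\ge1$ and assume the claim for $j-1$. Divide $J$ into at most $1+\Lambda|J|/\rho$ intervals of length at most $\rho/\Lambda$. It suffices to prove that each such closed interval $J_0$ satisfies
$$E(J_0)\le C\bigl(\rho^2+\delta_{j-1}/\rho\bigr).\tag{8}$$

Put $r_i:=2^{1-i}\rho^2$ for $i\ge0$. For $i\ge1$, let $J_i$ be the convex hull of
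$$\{t\in J_0:\operatorname{dist}(x(t),S_j)\le r_i\}.$$
These intervals are nested, compact, and possibly empty. Let $m\ge1$ be the first index for which
$$|J_m|\ge\Lambda r_m/\rho\qquad\text{or}\qquad r_m\le\delta_{j-1}.$$
If the first inequality holds, Lemma 2 applies to $J_m$ with $r=r_m$ and gives $E(J_m)\le\rho^2$. Otherwise $|J_m|\le\Lambda\delta_{j-1}/\rho$, and (6) gives $E(J_m)\le C\delta_{j-1}/\rho$.

For $0\le i<m$, both $|J_i|\le\Lambda r_i/\rho$ and $r_i>\delta_{j-1}$ hold. For $i=0$, they follow from $|J_0|\le\rho$ and $\rho>\delta_j$. The set $J_i\setminus J_{i+1}$ consists of at most two intervals, on which the distance to $S_j$ is at least $r_i/2$. By the induction hypothesis, these intervals contribute in total at most
$$C\sum_{i<m}\frac{r_i}{\rho}\left(r_i+\frac{\delta_{j-1}^2}{r_i^2}\right)=\frac C\rho\sum_{i<m}\left(r_i^2+\frac{\delta_{j-1}^2}{r_i}\right)\le\frac C\rho\bigl(\rho^4+\delta_{j-1}\bigr),$$
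because both series are geometric. This proves (8). ∎

*Proof of Theorem 1.* Put $\tau:=\delta^{\alpha_k}$. By (6), it may be assumed that $\tau\le1/\Lambda$. The case $k=0$ follows from (7).

Let $k\ge1$ and $r:=\Lambda\tau^2\le\tau$. After dividing $J$ into at most $1+|J|/\tau$ parts, it suffices to show that $E(J_0)\le C\tau^2$ whenever $|J_0|\le\tau$. Let $J'$ be the convex hull of the times in $J_0$ at which $\operatorname{dist}(x(t),S_k)\le r$.

If $|J'|\le\Lambda r$, then (6) gives $E(J')\le C\tau^2$. Otherwise, Lemma 2 with $j=k$ and $\rho=1$ gives $E(J')\le\Lambda r\le C\tau^2$.

On the at most two intervals that form $J_0\setminus J'$, the distance to $S_k$ is at least $r$. If $k=1$, then $r=\Lambda\delta$, and (7) bounds their excess by $\Lambda\delta\tau\le C\tau^2$. If $k\ge2$, then $\delta_{k-1}^2=\tau^5$ by (1), and Lemma 3 bounds their excess by
$$C\tau\left(r+\tau^5/r^2\right)\le C\tau^2.\qquad∎$$

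For smooth $V$, the dimension bounds the loss regardless of which auxiliary functions are used. The proof realizes tangential directions by continuously differentiable solutions, as Barnard and Wolenski [2] do for stratified systems.

**Corollary 1.** *Let Assumption 1 hold, let $V\in\mathcal C^{1,1}$, and let $W$ be locally Lipschitz. If $\dot{\overline V}_{\mathcal U}\le-W$ for some countable collection $\mathcal U$ of locally Lipschitz, regular functions, then the conclusion of Thm. 1 holds with $k=n$.*

*Proof.* A finite set $\mathcal H$ of affine functions partitions $\mathbb R^n$, according to their signs, into relatively open convex cells. Let $\mathcal T_M$ be the subspace parallel to a cell $M$. Call $M$ *good* if $\nabla V(x)^{\mathrm T}q\le-W(x)$ for all $x\in M$ and $q\in F(x)\cap\mathcal T_M$. Cells obtained by subdividing a good cell are good. If all cells are good, then $U=\sum_{\varphi\in\mathcal H}|\varphi|$ gives a certificate of depth at most $n$, which suffices because $\alpha_k$ decreases in $k$.

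Start with $\mathcal H=\emptyset$ and proceed through $d=n,\dots,0$, assuming that the cells of dimension greater than $d$ are good. For each $d$-dimensional cell $M$ and each $l$, let $D$ be the projection of $Q:=Q_l\cap(\overline M\times\mathcal T_M)$. Add to $\mathcal H$ affine functions that define $D$.

Only the new $d$-dimensional cells $M'$ inside such a cell $M$ need to be checked. If $(x,q)\in Q$ and $x\in M'$, then $M'\subseteq D$. By Lemma 1(b), the point nearest to $q$ in the fiber of $Q$ over $z$ depends continuously on $z\in M'$. It defines a vector field tangent to $M'$. Peano's theorem gives a continuously differentiable solution to (2) with initial state $x$ and initial velocity $q$. Prop. 1 and continuity imply $\nabla V(x)^{\mathrm T}q\le-W(x)$, so $M'$ is good. ∎

Neither convexity nor polyhedrality can simply be omitted from Assumption 1.

**Example 1.** In both of the following cases, $V=w$, $U=|y|$, and $W=0$ form a certificate of depth one, and $F=\{0\}$ wherever $y\ne0$.

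For the state $(y,w)$, let $F=\{(0,0),(1,1),(-1,1)\}$ on $y=0$. A zigzag in the strip $|y|\le\delta$ is a $\delta$-solution with $E(J)=|J|$.

For the state $(y,v,w)$, let $F=\operatorname{co}\{0,(e^{-1/v^2},0,v)\}$ on $y=0$, with $e^{-1/0}:=0$. If $v=(\log(1/\delta))^{-1/2}$, then $t\mapsto(\delta t,v,vt)$ is a $\delta$-solution on $[0,1]$. Its excess is $v$, which tends to zero more slowly than any positive power of $\delta$. △

## VI. Robustness of stability

### A. Guaranteed growth rates

For homogeneous inclusions, Thm. 1 gives a global estimate.

**Corollary 2.** *Let $F$ be homogeneous and satisfy Assumption 1. If $(V,U,0)$ is a certificate of depth $k$ and $V$ is a positive definite quadratic form, then there is $C$ such that $\Gamma_F(\delta)\le C\delta^{\alpha_k}$ for all $\delta\in(0,1]$.*

*Proof.* Relative $\delta$-solutions satisfy $\|\dot x\|\le C\|x\|$ and are preserved by positive scaling. If $V(x(t))=1$, the restriction to $[t,t+1]$ therefore lies in a fixed ball $R\mathbb B$ and is an $R\delta$-solution. Thus
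$$V(x(t+1))\le(1+C\delta^{\alpha_k})V(x(t)),$$
by Thm. 1 if $R\delta\le1$ and by boundedness otherwise. Rescaling and iterating proves the claim. ∎

### B. An inclusion that attains the bound

For $k=0$, the map $F=\{0\}$ has growth rate $\delta$, so $\alpha_0=1$ is optimal. For $k\ge1$, let $x=(y,s,w)\in\mathbb R^k\times\mathbb R\times\mathbb R$, and let $F_k(x)$ consist of the velocities
$$\begin{aligned}
\dot y_j&=\operatorname{sat}_w(y_{j+1})+u_j\quad(1\le j<k),&\qquad\dot s&=u_k,\\
\dot y_k&=u_0-\operatorname{sat}_w(s),&\dot w&=4u_0-2\theta\,(\|y\|_1+|s|).
\end{aligned}\tag{9}$$
Here $\theta\in\operatorname{Sgn}(w)$, $0\le u_0\le|w|$, and $|u_j|\le|w|$ for $1\le j\le k$, subject to
$$u_0=0\ \text{ unless }\ y_1=s=0,\qquad u_j=0\ \text{ unless }\ |y_{j+1}|\le|s|\quad(1\le j<k).\tag{10}$$

**Proposition 2.** *The map $F_k$ is homogeneous and satisfies Assumption 1. The functions $V=\frac12\|x\|^2$, $U=\|y\|_1$, and $W=0$ form a certificate of depth $k$.*

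*Proof.* Homogeneity is immediate, and each value is an affine image of a box. Fix the signs of the coordinates, the branches of the saturations, and the alternatives in (10), and treat $\theta(\|y\|_1+|s|)$ as one variable. The conditions then become nonstrict linear inequalities. Hence the graph is a finite union of polyhedra.

Since $|\dot y_j|,|\dot s|\le2|w|$ and $\theta w=|w|$, every velocity $q$ in (9) satisfies
$$x^{\mathrm T}q\le4|w|u_0,\tag{11}$$
whether or not (10) holds. It remains to show that the reduction removes every velocity with $u_0>0$.

If $u_0>0$, then $w\ne0$ and $y_1=s=0$. Let $j$ be the largest index with $y_1=\dots=y_j=0$. If $j<k$, then $u_j=0$ by (10), and $\dot y_j=\operatorname{sat}_w(y_{j+1})\ne0$. If $j=k$, then $\dot y_k=u_0\ne0$. In both cases, $y_j=0$ and $\dot y_j\ne0$, so $q\notin\mathcal T(x)$. ∎

**Theorem 2.** *For every $k\ge1$ and every $\delta>0$ with $\delta^{\alpha_k}\le1/32$,*
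$$\Gamma_{F_k}(\delta)\ge\frac{\delta^{\alpha_k}}{256}.$$
*This growth is achieved by a solution to $\dot x\in F_k(x+d(t))$ with $\|d(t)\|\le\delta\|x(t)\|$, in which only $y_1$ is measured incorrectly.*

The construction uses $u_0$ to increase $w$ while the drift of $y_1$ is hidden by the error. To cancel the drift of $y_j$, the coordinate $s$ must travel a distance $|y_{j+1}|$. Over a comparable time, $y_j$ drifts by about $y_{j+1}^2$. Successive coordinates can thus be kept at successive squares.

The proof is carried out for the auxiliary system
$$\dot y_j=y_{j+1}+u_j\quad(1\le j<k),\qquad\dot y_k=u_0-s,\qquad s\ge0,\quad|\dot s|\le1,\quad u_0\in\{0,1\}.\tag{12}$$
An input $u_j$, $1\le j<k$, is called *admissible* if $|u_j|\le1$ and $u_j=0$ whenever $|y_{j+1}|>s$. A *reset pulse of height $a$* is the schedule
$$u_0=0,\qquad s(t)=\min\{t,\ a,\ 4a-t\},\qquad0\le t\le4a.$$

**Lemma 4.** *Let $1\le j<k$ and $0<a\le1/4$. During a reset pulse of height $a$, let $y_{j+1}$ be any continuous function with $|y_{j+1}|\le a$. Put $N:=\sum_{i\le j}|y_i|$. If $N(0)\le a/2$, then there are admissible $u_1,\dots,u_j$ for which $N\le a$ throughout and $N(4a)=0$.*

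*Proof.* On $[0,a]$, use zero inputs. Then $\dot N\le N+a$, so $N+a\le\frac32ae^a\le2a$.

On $[3a,4a]$, prescribe
$$y_j(t)=-\int_t^{4a}y_{j+1}(t')\,dt',\qquad y_i=0\quad(i<j).$$
The only input this requires is $u_{j-1}=-y_j$, if $j>1$. It is admissible because $|y_j(t)|\le a(4a-t)\le s(t)$. On this interval, $N\le a^2$.

On $[a,3a]$, interpolate $y_1,\dots,y_j$ linearly between the two pieces. Then $N\le a=s$, so all the inputs may be used. Their magnitudes are at most $(a+a^2)/(2a)+a\le1$. ∎

**Lemma 5.** *Let $\epsilon\le1/64$ be an integer power of two. System (12) has a trajectory with admissible inputs on an interval $[0,T]$, $0<T\le8\epsilon$, that starts and ends at $(y,s)=0$ and satisfies:*

*(a) $\|y\|_1\le2\epsilon^2$ and $s\le\epsilon$;*

*(b) $s=0$ and $|y_1|\le(2\epsilon)^{1/\alpha_k}$ whenever $u_0=1$;*

*(c) $\int_0^Ts\,dt=\int_0^Tu_0\,dt\ge\epsilon^2/2$.*

*Proof.* For $k=1$, apply $u_0=1$ with $s=0$ for a time $\epsilon^2$. Then, with $u_0=0$, move $s$ to $\epsilon$ and back at unit speed. In the rest of the proof, $k\ge2$.

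*Parameters.* Set $a_{k-1}:=\epsilon^2$ and $L_{k-1}:=\epsilon^3$. For $0\le j\le k-2$, set
$$T_j:=\tfrac12(2\epsilon)^{5\cdot2^{k-2-j}},\qquad a_j:=2^{j-k-2}T_j,\qquad L_j:=T_j-4a_j=(1-2^{j-k})T_j.$$
Then $a_{k-2}=\epsilon^5$ and $T_{k-2}=16\epsilon^5\le L_{k-1}$. For $1\le j\le k-2$, the inequality $2T_j\le2^{j-k}$ gives
$$T_{j-1}=2T_j^2\le4a_j,\qquad\text{while}\qquad a_{j-1}=a_jT_j.$$
Since the numbers $T_j$, $a_j$, and $L_{k-1}$ are powers of two, $L_j$ is an integer multiple of $T_{j-1}$ for $1\le j\le k-1$. Moreover,
$$a_jL_j\le a_{j-1}\le a_j/2\quad(1\le j\le k-1),\qquad a_0\le(2\epsilon)^{1/\alpha_k}.\tag{13}$$

*Blocks.* Define schedules $B_j$ for $(s,u_0)$ recursively. The block $B_0$ holds $s=0$ and $u_0=1$ for a time $T_0$. For $1\le j\le k-1$, the block $B_j$ consists of $L_j/T_{j-1}$ copies of $B_{j-1}$, followed by a reset pulse of height $a_j$.

For $j\le k-2$, the block $B_j$ lasts a time $T_j$. The block $B_{k-1}$ lasts a time $\epsilon^3+4\epsilon^2$, and within it $u_0=1$ for a total time
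$$\epsilon^3\prod_{j=1}^{k-2}(1-2^{j-k})\in[\epsilon^3/2,\ \epsilon^3].\tag{14}$$

*Claim.* During $B_j$, let $y_{j+1}$ be any continuous function with $|y_{j+1}|\le a_j$, and let $y_1,\dots,y_j$ start at zero. Then there are admissible $u_1,\dots,u_j$ such that these coordinates end at zero, $\sum_{i\le j}|y_i|\le a_j$ throughout, and $|y_1|\le a_0$ whenever $u_0=1$.

For $j=0$, the claim restates its hypothesis. For $j\ge1$, take $u_j=0$ during the copies of $B_{j-1}$. Then $|y_j|\le a_jL_j\le a_{j-1}$, so the claim for $j-1$ applies to each copy. During these copies, $\sum_{i\le j}|y_i|\le2a_{j-1}\le a_j$. At their end, the sum is at most $a_{j-1}\le a_j/2$. Lemma 4 completes the induction.

*The cycle.* Begin with $1/\epsilon$ copies of $B_{k-1}$. They take a time at most $5\epsilon$, during which $s\le\epsilon^2$. By (14), the integral $A$ of $u_0$ over them lies in $[\epsilon^2/2,\epsilon^2]$.

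Next, with $u_0=0$, move $s$ to a height $g$ and back at unit speed. Finish with a reset pulse of height $\epsilon^2$. The three stages contribute at most $5\epsilon^3$, exactly $g^2$, and exactly $3\epsilon^4$ to the integral of $s$. Since $5\epsilon^3+3\epsilon^4<\epsilon^2/2$, some $g\in(0,\epsilon]$ makes the total equal to $A$. Then (c) holds, and $T\le5\epsilon+2\epsilon+4\epsilon^2\le8\epsilon$.

The schedule determines $y_k(t)=\int_0^tu_0-\int_0^ts$. Both integrals lie in $[0,A]$, so $|y_k|\le\epsilon^2=a_{k-1}$, and $y_k(T)=0$. The claim therefore supplies the inputs during the first stage.

In the second stage, use $u_1=\dots=u_{k-1}=0$. The sum $N=\sum_{i<k}|y_i|$ starts at zero and satisfies $\dot N\le N+\epsilon^2$. Hence $N\le\epsilon^2(e^{2\epsilon}-1)\le\epsilon^2/2$. In the third stage, Lemma 4 returns $N$ to zero. Thus $N\le\epsilon^2$ at all times, which gives (a). The claim and (13) give (b). ∎

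*Proof of Theorem 2.* Choose a power of two $\epsilon$ with $\delta^{\alpha_k}/4<\epsilon\le\delta^{\alpha_k}/2$, and take the trajectory of Lemma 5. Let $\hat y$ equal $y$, except that $\hat y_1=0$ when $u_0=1$. Put $d:=(\hat y-y,0,0)$, and define $w$ by
$$w(0)=2,\qquad\dot w=4u_0-2(\|\hat y\|_1+s).$$
By (a), $\dot w\ge-1$, so $w\ge1$ on $[0,T]$. The saturations in (9) are therefore inactive, and the input bounds hold. By (b), $x=(y,s,w)$ satisfies $\dot x\in F_k(x+d)$ and $\|d\|\le\delta\le\delta\|x\|$. By (a) and (c),
$$w(T)-2\ge2\int_0^Tu_0\,dt-4\epsilon^2T\ge\epsilon^2-32\epsilon^3\ge\epsilon^2/2.$$
Thus $x(T)=\kappa x(0)$ with $\kappa\ge1+\epsilon^2/4$. By homogeneity, the rules $x(t+T)=\kappa x(t)$ and $d(t+T)=\kappa d(t)$ extend the solution to $[0,\infty)$. Its growth rate is
$$\frac{\log\kappa}{T}\ge\frac{\epsilon^2/8}{8\epsilon}=\frac{\epsilon}{64}\ge\frac{\delta^{\alpha_k}}{256}.\qquad∎$$

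The loss cannot be avoided by choosing a different Lyapunov function.

**Corollary 3.** *Let $k\ge1$. No continuous positive definite $V$ satisfies an estimate*
$$V(x(b))-V(x(a))\le o(\delta^{\alpha_k})(b-a)+o(1)\qquad(\delta\to0)$$
*uniformly over the $\delta$-solutions of $F_k$ in $2\mathbb B$. In particular, the exponent in Thm. 1 cannot be increased, and $F_k$ has no certificate of depth less than $k$ with $V$ positive definite and $W\ge0$.*

*Proof.* Let $\mathbf e$ be the last unit vector, and fix $c\in(0,1)$. Scale the solution just constructed so that it starts at $c\mathbf e$. Stop it at the first multiple of $T$ at which its norm is at least $1$. This takes a time at most $T+256\,\delta^{-\alpha_k}\log(1/c)$.

Since $T\to0$ as $\delta\to0$ and $\|\dot x\|\le C\|x\|$, the endpoint tends to $\mathbf e$. For small $\delta$, the arc is a $2\delta$-solution in $2\mathbb B$. The estimate would imply $V(\mathbf e)\le V(c\mathbf e)$, and letting $c\to0$ contradicts positive definiteness. The remaining assertions follow from Prop. 2 and Thm. 1, since $\alpha_j>\alpha_k$ for $j<k$. ∎

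### C. Stability margins

Adding linear damping turns the growth rate into a stability margin.

**Corollary 4.** *Let $k\ge1$ and $0<\lambda\le2^{-14}$. The inclusion $\dot x\in F_k(x)-\lambda x$ has the certificate $(\frac12\|x\|^2,\|y\|_1,\lambda\|x\|^2)$, so its solutions satisfy $\|x(t)\|\le e^{-\lambda t}\|x(0)\|$. There is $c_k>0$, independent of $\lambda$, such that:*

*(a) if $\delta\le c_k\lambda^{1/\alpha_k}$, then all relative $\delta$-solutions on $[0,\infty)$ converge to zero exponentially;*

*(b) if $\delta\ge(512\lambda)^{1/\alpha_k}$, then some relative $\delta$-solution grows exponentially.*

*In particular, for $n=k+2\ge4$ and $\lambda=2^{-14}$, relative errors of size $2^{-2^n}$ cause instability.*

*Proof.* The certificate follows from Prop. 2 because $x\in\mathcal T(x)$.

If $x(\cdot)$ is a relative $\delta$-solution of the damped inclusion, then $e^{\lambda t}x(t)$ is a relative $2\delta$-solution for $F_k$. Corollary 2 gives (a).

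For (b), take the solution in Thm. 2 with $\delta^{\alpha_k}=512\lambda$. It grows at a rate of at least $2\lambda$. The functions $\tilde x=e^{-\lambda t}x$ and $\tilde d=e^{-\lambda t}d$ satisfy
$$\dot{\tilde x}\in F_k(\tilde x+\tilde d)-\lambda(\tilde x+\tilde d)+\lambda\tilde d,$$
so $\tilde x$ is the required relative $\delta$-solution. For $\lambda=2^{-14}$ and $n\ge4$, the threshold in (b) is $2^{-25\cdot2^{n-4}}\le2^{-2^n}$. ∎

The small margin is not explained by large velocities, since the elements of $F_k(x)$ have norm $O(\sqrt n)\|x\|$. Nor does it require a model with extra directions prescribed on a null set. The next example obtains it from an ordinary differential equation.

**Example 2.** Let $n=k+2\ge4$. Append states $\xi=(\xi_0,\dots,\xi_{k+1})\in\mathbb R^n$ with
$$\dot\xi_i=-|w|\operatorname{sgn}\xi_i,$$
and put $\sigma_j:=\operatorname{sgn}(\xi_j\xi_{k+1})$. In (9), use $\theta=\operatorname{sgn}w$ and $u_k=\sigma_k|w|$, and replace (10) by the feedback
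$$u_0=\begin{cases}|w|,&\sigma_0=1\text{ and }|y_1|+|s|<\|\xi\|_1,\\0,&\text{otherwise},\end{cases}\qquad u_j=\begin{cases}\sigma_j|w|,&|y_{j+1}|<|s|+\|\xi\|_1,\\0,&\text{otherwise},\end{cases}$$
where $1\le j<k$. The resulting vector field $f$ on $\mathbb R^{2n}$ is linear on each of finitely many open polyhedral cones whose union has full measure. Its Filippov regularization $G$ is the convex hull of its limits from these cones [7]. It satisfies
$$F_k(x)\times\{0\}\subseteq G(x,0)\subseteq F_k(x)\times\mathbb R^n.\tag{15}$$

The second inclusion holds because limits of the feedback at $\xi=0$ obey (10). For the first, fix a vertex of the box of inputs allowed at $x$. Let $\xi\to0$ with signs that select this vertex, and approach $x$ at a rate $o(\|\xi\|)$, choosing the sign of $w$ to match $\theta$. The limit of $f$ has the desired $x$-component. Replacing $\xi$ by $-\xi$ reverses only the $\xi$-component, and averaging proves the inclusion.

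The norm $V=\|x\|+4\|\xi\|_1$ is nonincreasing along Filippov solutions. Indeed, at almost every time when $\xi\ne0$, the derivative of $\|\xi\|_1$ is at most $-|w|$, while (11) bounds the derivative of $\|x\|$ by $4|w|$. At almost every time when $\xi=0$, Prop. 1 and (15) give $\dot\xi=0$ and $\dot x\in F_k(x)\cap\mathcal T(x)$, so Prop. 2 applies.

By homogeneity, every Filippov solution of $\dot z=f(z)-2^{-14}z$ therefore contracts this norm at the rate $2^{-14}$. Nevertheless, by (15) and Corollary 4, the Filippov inclusion has an unbounded relative $2^{-2^n}$-solution, namely $(\tilde x,0)$. △

## VII. Conclusion

For polyhedral inclusions with compact convex values and certificates as in Def. 2, the decrease estimate of [9] extends to perturbed solutions with the exponents (1), and with no larger ones. Each additional level of depth certifies inclusions that no shallower certificate can, and from depth three onward it halves the guaranteed exponent. Exponential stability can thus coexist with a doubly exponentially small margin, in contrast with the exponent $1/n$ in the perturbation of matrix eigenvalues [13].

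If the dimension $n\ge4$ is fixed instead of the depth, and $V\in\mathcal C^{1,1}$, Corollaries 1 and 3 place the best exponent between $\alpha_n$ and $\alpha_{n-2}=4\alpha_n$. Its exact value is not determined here. The lower bound also uses an adversarial measurement error, and the sharp exponents for sampling errors alone remain open.
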